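\documentclass[a4paper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,pifont}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\proj}{\mathcal{P}_{\mathcal{W}}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\mask}{\mathbf{m}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\inprod}[2]{\left\langle #1,\,#2\right\rangle}
\newcommand{\pare}[1]{\left(#1\right)}
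\DeclareMathOperator{\Var}{Var}

\title{\bf A Short Convergence Proof for Distributed Sub-model Training}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In sub-model training, each client of a federated system updates only the coordinates selected by a mask. Deng, Qiao and Mahdavi bounded the error of this method on smooth, strongly convex objectives when the masks are reshuffled in every epoch. We give a short, elementary proof of their theorem by comparing the algorithm with a noiseless sequence started at the optimum. The proof needs two lemmas and no concentration inequality, and it covers every order of the masks. It removes the shuffling term, divides the leading noise term by the number of local steps per epoch, and gives a residual error independent of the strong convexity constant. Our statement keeps an absolute constant and two lower-order terms that the printed theorem omits. Examples show that the two terms cannot be dropped. The same lemmas also handle Bernoulli masks.
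\end{abstract}

\section{Introduction}

Suppose that $N$ clients with local losses $f_1,\ldots,f_N$ wish to solve
\begin{align}
\min_{\bw\in\cW} F(\bw):=\frac1N\sum\nolimits_{i=1}^N f_i(\bw)
\end{align}
over a compact convex set $\cW\subset\R^d$. In FedAvg~\cite{mcmahan}, every client takes $K$ stochastic gradient steps and a server averages the results. A client that cannot hold the whole model may train a \emph{sub-model} instead, specified by a binary mask. FedRolex~\cite{alam} rolls these masks across the coordinates from one round to the next.

Several works analyze masked training. Shulgin and Richt\'arik~\cite{shulgin} exhibit a non-vanishing error on quadratics, and Demidovich et al.~\cite{demidovich} prove convergence to the minimizer of a masked objective. Nonconvex losses are treated in~\cite{mohtashami,zhou}. The closest work is that of Deng, Qiao and Mahdavi~\cite{deng}, whose main convergence theorem (their Theorem~3) covers shuffled masks, local steps and projection together. Its proof expands an epoch into products of Hessian-like matrices and sums by parts. It then applies the Hoeffding--Serfling inequality and solves coupled recursions for the drift within a round and within an epoch. We ask: \textit{how much of this work does the bound require?}

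It turns out that the order of the masks can be ignored. A mask changes a gradient by a bounded amount, and the theorem already pays for such a change in its residual term. What remains is to show that one round of FedAvg stays close to one projected gradient step.

\medskip
\noindent\textbf{Contribution.}~This paper contains the following results.
\begin{itemize}
\item We prove the strongly convex guarantee for rolling masks under the hypotheses and stepsize used in~\cite{deng}, for every sequence of permutations (Section~\ref{sec:rolling}). We also identify the corrections that the printed statement needs.
\item We apply the same two lemmas to Bernoulli masks (Section~\ref{sec:random}).
\end{itemize}
The appendix gives the origins of the tools and all proofs.

\section{Sub-model Training via Rolling Masks}\label{sec:rolling}

Client $i$ owns $R$ masks $\mask_i^1,\ldots,\mask_i^R\in\{0,1\}^d$. They may be arbitrary, which includes the cyclic windows of~\cite{deng}. Training starts at $\bw_0=\mathbf 0$ and lasts for $T$ epochs of $R$ rounds. In epoch $e=0,\ldots,T-1$ the server picks a permutation $\pi_e$ of $[R]$. Round $t=eR+r$, with $0\le r<R$, uses the masks $\mask_{i,t}:=\mask_i^{\pi_e(r+1)}$ and computes
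\begin{align}\label{eq:round}
\bx_0^i=\bw_t,\qquad
\bx_{k+1}^i=\bx_k^i-\eta\,\mask_{i,t}\odot\nabla f_i(\mask_{i,t}\odot\bx_k^i;\xi_{t,k}^i),\qquad
\bw_{t+1}=\proj\Big(\frac1N\sum_{i=1}^N\bx_K^i\Big).
\end{align}
Here $\proj$ is the Euclidean projection. The coordinates of $\bx_k^i$ outside the mask keep their values from $\bw_t$, so the client does not need to store them. The output is
\begin{align*}
\hat\bw=\proj\Big(\bw_{TR}-\frac1L\nabla F_\mask(\bw_{TR})\Big),\qquad\text{where }
F_\mask(\bw):=\frac1{NR}\sum_{i=1}^N\sum_{j=1}^R f_i(\mask_i^j\odot\bw).
\end{align*}
This is Algorithm~2 of~\cite{deng}, Rolling Masked FedAvg.

\subsection{Convergence in the Strongly Convex Setting}

\begin{assumption}[{\sffamily Smoothness and strong convexity}]\label{as:smooth}
Each $f_i$ is $L$-smooth and $\mu$-strongly convex on $\R^d$.
\end{assumption}

\begin{assumption}[{\sffamily Bounded domain and gradient}]\label{as:bounded}
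For all $\bw\in\cW$ and $i\in[N]$, we have $\norm{\bw}\le W$ and $\norm{\nabla f_i(\bw)}\le G$.
\end{assumption}

\begin{assumption}[{\sffamily Bounded variance}]\label{as:var}
The samples are independent of each other and of the masks. Given the mask and the query point, each masked stochastic gradient in~\eqref{eq:round} is unbiased and has variance at most $\delta^2$.
\end{assumption}

In~\cite{deng} the variance bound is written for points of $\cW$ but applied at the unprojected local iterates. Assumption~\ref{as:var} states it in the form in which it is used. We write $\bw^*$ for the minimizer of $F$ on $\cW$, and put
\[
\kappa:=L/\mu,\qquad \Gamma^2:=G^2+L^2W^2 .
\]

\begin{definition}
The gradient dissimilarity, the mean number of dropped coordinates, and the fraction of masks that drop any coordinate are, respectively,
\begin{gather*}
\zeta_\mask^2:=\max_{\bw\in\cW}\frac1{NR}\sum_{i,j}\big\|\mask_i^j\odot\nabla f_i(\mask_i^j\odot\bw)-\nabla F_\mask(\bw)\big\|^2,\\
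\rho:=\frac1{NR}\sum_{i,j}\big\|\mask_i^j-\one\big\|^2,\qquad
q:=\frac{\#\{(i,j):\mask_i^j\ne\one\}}{NR}\le\min\{\rho,1\}.
\end{gather*}
We also set $\bar\zeta^2:=\zeta_\mask^2+\norm{\nabla F(\bw^*)}^2+\delta^2/K$.
\end{definition}

\begin{theorem}\label{thm:rolling}
Suppose that Assumptions~\ref{as:smooth}--\ref{as:var} hold, that $T\ge2$ satisfies $T\ge512\kappa^2\log T$, and that $\eta=\frac{4\log(T^2)}{\mu KRT}$. For every fixed sequence of permutations, with expectation over the samples,
\begin{align*}
\E F(\hat\bw)-F(\bw^*)\le
L\pare{\frac{\norm{\bw_0-\bw^*}^2}{T^2}
+\frac{960\,\kappa\bar\zeta^2\log^2T}{\mu^2T^2R^2}
+\frac{40\,\delta^2\log T}{\mu^2NKRT}}
+\underbrace{\min\{5q,1\}\,\frac{\Gamma^2}{L}}_{\text{cost of masking}} .
\end{align*}
\end{theorem}

The proof is in Appendix~\ref{app:rolling}. When all masks are full, $q=0$ and the last term disappears.

\medskip
\noindent\textbf{\ding{110}~Comparison to existing works.}~The stepsize above is the one chosen in the proof of~\cite[Theorem~3]{deng}, and the condition on $T$ is the same. That theorem bounds the gap, with probability $1-\nu$, by
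\begin{align}\label{eq:printed}
L\cdot O\pare{\frac{\norm{\bw_0-\bw^*}^2}{T^2}
+\frac{\kappa^2\log(RK/\nu)}{\mu T^2R}
+\frac{\kappa\zeta_\mask^2\log^2T}{\mu^2T^2R^2}
+\frac{\delta^2\log T}{\mu^2TN}}
+\pare{\frac L\mu+\frac1L}\rho\,\Gamma^2 .
\end{align}
Theorem~\ref{thm:rolling} holds with probability one over the permutations and has no term in $\nu$. Its leading noise term is smaller by a factor $KR$, and its residual has no factor $L/\mu$.

The residual in~\eqref{eq:printed} suppresses absolute constants: the proof in~\cite{deng} uses $(4L/\mu+8/L)\rho\Gamma^2$, from its Lemma~8. Our residual never exceeds that quantity. It is also at most the residual exactly as printed whenever $L^2\ge4\mu$ or $\rho\ge\min\{5q,1\}$. In the remaining cases we match the printed residual up to a factor of at most $5$.

\medskip
\noindent\textbf{\ding{110}~On the corrections to the printed statement.}~Read literally, \eqref{eq:printed} is false, and Appendix~\ref{app:examples} gives counterexamples. Theorem~\ref{thm:rolling} makes two corrections.

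First, the gap must be averaged over the samples, so that $\nu$ refers only to the permutations. The proof in~\cite{deng} also takes this expectation.

Second, $\zeta_\mask^2$ is replaced by $\bar\zeta^2$, and neither added summand can be dropped. The derivation in~\cite{deng} likewise contains a term $\kappa\eta^2K^2\delta^2$ and a factor $G\log^2T$ in the shuffling term, both of which vanish from its last line. One could instead repair~\eqref{eq:printed} by multiplying its shuffling term by $(G^2+\delta^2)\log^2(T)/L$. For $\nu\le1/2$ that term then dominates both additions, so Theorem~\ref{thm:rolling} implies this version too. If $\nabla F(\bw^*)=0$ and $N\le\kappa KR^2$, the additions are already absorbed by the noise term of~\eqref{eq:printed}.

\section{Sub-model Training via Random Masks}\label{sec:random}

Now run~\eqref{eq:round} for $R$ rounds in total, with independent masks $\mask_{i,t}$ whose coordinates are independent Bernoulli variables of mean $p_i>0$. One further set of masks gives the output
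\[
\hat\bw=\proj\Big(\bw_R-\frac1{LN}\sum\nolimits_i\mask_{i,R}\odot\nabla f_i(\mask_{i,R}\odot\bw_R)\Big).
\]
This is Algorithm~1 of~\cite{deng}.

\begin{definition}
Let $\bw_\bp$ minimize $F_\bp(\bw):=\frac1N\sum_i\E f_i(\mask_{i,0}\odot\bw)$ over $\cW$. For random masks we set
\[
\sigma_*^2:=\frac1N\sum_i\E\norm{\mask_{i,0}\odot\nabla f_i(\mask_{i,0}\odot\bw_\bp)}^2,\qquad
\tilde\mu:=\mu\min_ip_i,\qquad q:=\frac1N\sum_i(1-p_i^d).
\]
\end{definition}

\begin{theorem}\label{thm:random}
Suppose that Assumptions~\ref{as:smooth}--\ref{as:var} hold, $KR\ge2$, $R\ge\frac L{\tilde\mu}\log(K^2R^2)$ and $\eta=\frac{\log(K^2R^2)}{\tilde\mu KR}$. With expectation over samples and masks,
\begin{align*}
\E F(\hat\bw)-F(\bw^*)\le
L\cdot\tilde O\pare{\frac{\norm{\bw_0-\bw^*}^2}{K^2R^2}
+\frac{\kappa(\sigma_*^2+\delta^2/K)}{\tilde\mu^2R^2}
+\frac{\delta^2}{\tilde\mu^2NKR}}
+\frac{149\,q\,\Gamma^2}{\mu}.
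\end{align*}
\end{theorem}

\noindent\textbf{\ding{110}~Comparison to existing works.}~The vanishing terms are at most those of~\cite[Theorem~1]{deng}, and $q\le\frac1N\sum_id(1-p_i)$. The leading residual coefficient is printed there as $L/\bar\mu$, where $\bar\mu=\frac\mu N\sum_ip_i$, while the proof of their Lemma~3 ends with $L/\bar\mu^2$. Up to absolute constants, our coefficient $1/\mu$ is always at most the derived one, and it is at most the printed one if $L\ge1$. For random masks and $L<1$ we do not claim the printed coefficient.

\section{Conclusions \& Directions for Future Work}

The strongly convex guarantee for shuffled sub-model training follows from a one-round comparison and the basic inequality for projected gradient descent. Since it holds for every order, this guarantee does not explain any advantage of shuffling over a fixed order. A bound that does would need a finer measure of error, such as the distance to the minimizer of $F_\mask$. We have not revisited the nonconvex and stability theorems of~\cite{deng}.

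\appendix
\section*{Appendix}

\paragraph{Organization}
Appendix~\ref{app:related} credits the tools we use. Appendix~\ref{app:rolling} contains the entire proof of Theorem~\ref{thm:rolling}. Appendix~\ref{app:random} proves Theorem~\ref{thm:random}, and Appendix~\ref{app:examples} gives the counterexamples.

\section{Additional Related Works}\label{app:related}

\noindent\textbf{Local steps and reshuffling.}~Lemma~\ref{lem:round} adapts the shifted reference points and the three-point argument of Mishchenko, Khaled and Richt\'arik~\cite{mkr20,mkr22}. The term $\norm{\nabla F(\bw^*)}^2$ already appears in~\cite{mkr22}. Their reference points are anchored at the optimum, whereas ours have a moving anchor and share the client's noise. Treating the mean and the variance of a local model separately follows Wang et al.~\cite{wang}.

\smallskip
\noindent\textbf{Exact and inexact gradient methods.}~Lemma~\ref{lem:pgd} is the classical estimate of~\cite{beck}. Applying it to a point on the segment towards the optimum is a device from~\cite{nesterov13}. The principle that a gradient error costs its norm times the diameter of the domain goes back to~\cite{daspremont,devolder}.

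\smallskip
\noindent\textbf{Masked training.}~Masks are viewed as perturbations of the original gradient in the nonconvex analyses~\cite{mohtashami,zhou}. More recent papers study gradient masks that are traversed without replacement~\cite{yang} or fixed for each client~\cite{dabaja}. These are different algorithms, and we know of no other proof of~\cite[Theorem~3]{deng}.

\section{Proof of Convergence with Rolling Masks}\label{app:rolling}

We follow a noiseless sequence that starts at $\bw^*$ and takes one masked projected gradient step per round. Lemma~\ref{lem:round} shows that the algorithm approaches this sequence. Lemma~\ref{lem:pgd} shows that the sequence remains close to optimal.

For a convex $L$-smooth function $h$, let $D_h(\bx,\by):=h(\bx)-h(\by)-\inprod{\nabla h(\by)}{\bx-\by}$. We use the textbook bounds~\cite[Theorem~2.1.5]{nesterov04}
\begin{align}\label{eq:bregman}
\frac1{2L}\norm{\nabla h(\bx)-\nabla h(\by)}^2\le D_h(\bx,\by)\le\frac L2\norm{\bx-\by}^2 .
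\end{align}
For $\bg=\nabla h(\bx)-\nabla h(\by)$, symmetrizing the lower bound gives
\begin{align}\label{eq:coco}
\norm{\bg}^2\le L\inprod{\bg}{\bx-\by},\qquad\text{so}\qquad
\norm{\bx-\by-\gamma\bg}^2\le\norm{\bx-\by}^2-\gamma\inprod{\bg}{\bx-\by}\quad(0\le\gamma\le1/L).
\end{align}
In particular, gradient steps of size at most $1/L$ are nonexpansive, as is $\proj$.

Put $\gamma:=\eta K$, $h_{i,t}(\bw):=f_i(\mask_{i,t}\odot\bw)$ and $H_t:=\frac1N\sum_ih_{i,t}$. These functions are convex and $L$-smooth. Let $q_t$ be the fraction of clients with $\mask_{i,t}\ne\one$. Over any epoch, $q_t$ averages to $q$ and $H_t$ averages to $F_\mask$. For $\bw\in\cW$,
\[
\nabla h_{i,t}(\bw)-\nabla f_i(\bw)=\mask_{i,t}\odot\big(\nabla f_i(\mask_{i,t}\odot\bw)-\nabla f_i(\bw)\big)-(\one-\mask_{i,t})\odot\nabla f_i(\bw).
\]
The two terms on the right are orthogonal, with norms at most $LW$ and $G$. So the difference has norm at most $\Gamma$, and it is zero for a full mask. Hence
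\begin{align}\label{eq:bias}
\norm{\nabla H_t-\nabla F}\le q_t\Gamma\quad\text{and}\quad\norm{\nabla F_\mask-\nabla F}\le q\Gamma\qquad\text{on }\cW .
\end{align}

\begin{lemma}[One round tracks one gradient step]\label{lem:round}
Let $\gamma\le1/L$ and $c:=1-\exp(-\gamma\mu)\in[\gamma\mu/2,\gamma\mu]$. Fix $\bw_t$, the masks of round $t$ and a point $\bv$, and let $\bv^+:=\proj(\bv-\gamma\nabla H_t(\bv))$. Then
\[
\E\norm{\bw_{t+1}-\bv^+}^2\le\big(1-(1-q_t)c\big)\norm{\bw_t-\bv}^2
+L\gamma^3\Big(\frac1N\sum_i\norm{\nabla h_{i,t}(\bv)}^2+\frac{\delta^2}K\Big)+\frac{\gamma^2\delta^2}{NK}.
\]
\end{lemma}

\begin{proof}
Fix a client and write its update as $\bx_{k+1}=\bx_k-\eta(\nabla h(\bx_k)+\bn_k)$, where $h=h_{i,t}$ and $\bn_k$ is the noise. Let $\mu_i=\mu$ if its mask is full, and $\mu_i=0$ otherwise. Define a sequence with the same noise and a frozen gradient:
\[
\by_0=\bv,\qquad\by_{k+1}=\by_k-\eta(\nabla h(\bv)+\bn_k).
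\]
The $\bn_k$ are martingale differences, so $\E\norm{\by_k-\bv}^2\le\gamma^2(\norm{\nabla h(\bv)}^2+\delta^2/K)$ for $k\le K$.

The difference $\bz_k:=\bx_k-\by_k$ obeys $\bz_{k+1}=\bz_k-\eta\bg_k$, where $\bg_k:=\nabla h(\bx_k)-\nabla h(\bv)$. By $\mu_i$-strong convexity and~\eqref{eq:bregman},
\[
\inprod{\bg_k}{\bz_k}=D_h(\by_k,\bx_k)+D_h(\bx_k,\bv)-D_h(\by_k,\bv)
\ge\frac{\mu_i}2\norm{\bz_k}^2+\frac1{2L}\norm{\bg_k}^2-\frac L2\norm{\by_k-\bv}^2 .
\]
Since $\eta\le1/L$, this gives $\norm{\bz_{k+1}}^2\le(1-\eta\mu_i)\norm{\bz_k}^2+\eta L\norm{\by_k-\bv}^2$. Therefore
\begin{align}\label{eq:mean}
\norm{\E\bx_K-\bv+\gamma\nabla h(\bv)}^2=\norm{\E\bz_K}^2
\le\exp(-\gamma\mu_i)\norm{\bw_t-\bv}^2+L\gamma^3\big(\norm{\nabla h(\bv)}^2+\delta^2/K\big).
\end{align}

Write $\Var\bx:=\E\norm{\bx-\E\bx}^2$. A nonexpansive map $\varphi$ cannot increase variance, because $\Var\varphi(\bx)\le\E\norm{\varphi(\bx)-\varphi(\E\bx)}^2\le\Var\bx$. Thus $\Var\bx_{k+1}\le\Var\bx_k+\eta^2\delta^2$, and $\Var\bx_K\le\gamma^2\delta^2/K$.

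Finally, $\proj$ is nonexpansive and the clients are independent, so
\[
\E\norm{\bw_{t+1}-\bv^+}^2\le\Big\|\frac1N\sum_i\big(\E\bx_K^i-\bv+\gamma\nabla h_{i,t}(\bv)\big)\Big\|^2+\frac1{N^2}\sum_i\Var\bx_K^i .
\]
Apply Jensen's inequality and~\eqref{eq:mean}, noting that $\frac1N\sum_i\exp(-\gamma\mu_i)=1-(1-q_t)c$.
\end{proof}

\begin{lemma}[Projected gradient descent]\label{lem:pgd}
Let $h$ be convex and $L$-smooth, let $0<\lambda\le1/L$, and let $\bx_{k+1}=\proj(\bx_k-\lambda\nabla h(\bx_k))$ with $\bx_0\in\R^d$. For all $\bu\in\cW$ and $r\ge1$,
\[
h(\bx_r)-h(\bu)\le\frac{\norm{\bx_0-\bu}^2-\norm{\bx_r-\bu}^2}{2\lambda r}.
\]
\end{lemma}

\begin{proof}
The projection satisfies $\lambda\inprod{\nabla h(\bx_k)}{\bx_{k+1}-\bu}\le\inprod{\bx_k-\bx_{k+1}}{\bx_{k+1}-\bu}$. With smoothness and convexity this gives
\[
h(\bx_{k+1})-h(\bu)\le\inprod{\nabla h(\bx_k)}{\bx_{k+1}-\bu}+\frac{\norm{\bx_{k+1}-\bx_k}^2}{2\lambda}
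\le\frac{\norm{\bx_k-\bu}^2-\norm{\bx_{k+1}-\bu}^2}{2\lambda}.
\]
Taking $\bu=\bx_k$ shows that $h(\bx_k)$ is nonincreasing for $k\ge1$. Now sum over $k<r$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:rolling}}

\begin{proof}
We always have $F(\hat\bw)-F(\bw^*)\le2GW\le\Gamma^2/L$, so we may assume $q<1/5$. Put
\[
\tau:=\gamma R=\frac{8\log T}{\mu T}\le\frac1{64\kappa L},\qquad s:=\tau q\Gamma,\qquad\varepsilon:=\frac{q\Gamma^2}L,
\]
and define the deterministic sequence
\begin{align}\label{eq:reference}
\bv_0=\bw^*,\qquad\bv_{t+1}=\proj(\bv_t-\gamma\nabla H_t(\bv_t)).
\end{align}

\noindent\emph{Step 1: the sequence $\bv_t$ stays close to optimal.}
The unmasked step $\cA(\bv):=\proj(\bv-\gamma\nabla F(\bv))$ is nonexpansive and fixes $\bw^*$. By~\eqref{eq:bias}, $\norm{\bv_{t+1}-\cA(\bv_t)}\le\gamma q_t\Gamma$. Within an epoch these errors add up to
\begin{align}\label{eq:epoch}
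\norm{\bv_{eR+r}-\cA^r(\bv_{eR})}\le s\qquad(0\le r\le R).
\end{align}
Let $\bu_0:=\bw^*$ and $\bu_{e+1}:=\cA^R(\bv_{eR})$, so that $\norm{\bv_{eR}-\bu_e}\le s$. Let $\Delta_e:=F(\bu_e)-F(\bw^*)$.

Take $\alpha:=\tau Lq/2\le1$ and $\bu:=(1-\alpha)\bu_e+\alpha\bw^*$. Since $LW\le\Gamma$, we have $\norm{\bv_{eR}-\bu}\le s+2W\alpha\le2s$. Lemma~\ref{lem:pgd}, with $h=F$, $\lambda=\gamma$ and $r=R$, and convexity give
\[
\Delta_{e+1}\le(1-\alpha)\Delta_e+\frac{2s^2}\tau=(1-\alpha)\Delta_e+4\alpha\varepsilon .
\]
As $\Delta_0=0$, it follows that $\Delta_e\le4\varepsilon$ for all $e$.

\medskip
\noindent\emph{Step 2: the algorithm approaches $\bv_t$.}
Strong convexity gives $\norm{\bu_e-\bw^*}^2\le8\varepsilon/\mu$. By~\eqref{eq:epoch}, every round therefore satisfies
\[
L\norm{\bv_t-\bw^*}\le2Ls+L\sqrt{8\varepsilon/\mu}\le3\sqrt{\kappa q}\,\Gamma .
\]
Smoothness and~\eqref{eq:bias} then yield
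\[
\norm{\nabla h_{i,t}(\bv_t)}\le\norm{\nabla h_{i,t}(\bw^*)-\nabla F_\mask(\bw^*)}+\norm{\nabla F(\bw^*)}+4\sqrt{\kappa q}\,\Gamma .
\]
Averaged over the clients and over one epoch, the square of the left side is at most $3\zeta_\mask^2+3\norm{\nabla F(\bw^*)}^2+48\kappa q\Gamma^2$.

Apply Lemma~\ref{lem:round} with $\bv=\bv_t$ to each round of an epoch. The contraction factors lie in $[0,1]$, and their product is at most $\exp(-(1-q)cR)\le\exp(-\mu\tau/4)$. So $a_t:=\E\norm{\bw_t-\bv_t}^2$ satisfies
\[
a_{(e+1)R}\le\exp(-\mu\tau/4)\,a_{eR}+\tau\Lambda,\qquad
\Lambda:=L\gamma^2(3\bar\zeta^2+48\kappa q\Gamma^2)+\frac{\gamma\delta^2}{NK}.
\]
Since $\exp(-\mu\tau T/4)=T^{-2}$ and $1-\exp(-\mu\tau/4)\ge\mu\tau/5$, we obtain $a_{TR}\le a_0/T^2+5\Lambda/\mu$.

\medskip
\noindent\emph{Step 3: the output.}
By~\eqref{eq:bias}, $F-F_\mask$ is $q\Gamma$-Lipschitz on $\cW$. Lemma~\ref{lem:pgd}, with $h=F_\mask$, $\lambda=1/L$ and $r=1$, gives for every $\bu\in\cW$
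\begin{align}\label{eq:output}
F(\hat\bw)-F(\bu)\le\frac L2\norm{\bw_{TR}-\bu}^2-\frac L2\norm{\hat\bw-\bu}^2+q\Gamma\norm{\hat\bw-\bu}
\le\frac L2\norm{\bw_{TR}-\bu}^2+\frac{q^2\Gamma^2}{2L}.
\end{align}
Choose $\bu=\bu_T$. We have $\E\norm{\bw_{TR}-\bu_T}^2\le2a_{TR}+2s^2$ and $Ls^2+q^2\Gamma^2/(2L)\le q\varepsilon\le\varepsilon/5$. Steps 1 and 2 now give
\begin{align*}
\E F(\hat\bw)-F(\bw^*)&\le La_{TR}+\Delta_T+\varepsilon/5\\
&\le\frac{L\norm{\bw_0-\bw^*}^2}{T^2}+15\kappa L\gamma^2\bar\zeta^2+\frac{5\kappa\gamma\delta^2}{NK}
+\Big(4+\frac15+240(\kappa L\gamma)^2\Big)\varepsilon .
\end{align*}
The last bracket is less than $5$, because $\kappa L\gamma\le1/64$. Substituting $\gamma=8\log T/(\mu RT)$ proves the theorem.
\end{proof}

\section{Proof of Convergence with Random Masks}\label{app:random}

\begin{proof}[Proof of Theorem~\ref{thm:random}]
We keep the notation of Appendix~\ref{app:rolling}, including $\varepsilon=q\Gamma^2/L$ and $a_t$. Now $\gamma\le1/L$ and $\E q_t=q$, and the sequence~\eqref{eq:reference} depends only on the masks. Let
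\[
b_t:=\E\norm{\bv_t-\bw^*}^2,\qquad
C(\bv):=\inprod{\nabla F(\bv)-\nabla F(\bw^*)}{\bv-\bw^*}\ge\mu\norm{\bv-\bw^*}^2 .
\]
The diameter of $\cW$ is at most $2W$, so~\eqref{eq:coco} gives, for $\bv,\bv'\in\cW$,
\[
\norm{\bv'-\bw^*}^2\le\norm{\bv-\bw^*}^2-\gamma C(\bv)+4W\norm{\bv'-\cA(\bv)}.
\]
Apply this to $(\bv,\bv')=(\bv_t,\bv_{t+1})$, and also to $\bv=\bv'=\bw_\bp=\proj(\bw_\bp-\gamma\nabla F_\bp(\bw_\bp))$. Using~\eqref{eq:bias}, $F_\bp=\E H_t$ and $qW\Gamma\le\varepsilon$, we get
\begin{align}\label{eq:b}
b_{t+1}\le b_t-\gamma\E C(\bv_t)+4\gamma\varepsilon,\qquad C(\bw_\bp)\le4\varepsilon .
\end{align}
By induction, $b_t\le4\varepsilon/\mu$.

Pass from $\nabla h_{i,t}(\bv_t)$ to $\mathbf 0$ through $\nabla f_i(\bv_t)$, $\nabla f_i(\bw^*)$, $\nabla f_i(\bw_\bp)$ and $\nabla h_{i,t}(\bw_\bp)$. Averaged over $i$, the five increments have mean squares at most $L\varepsilon$, $L\E C(\bv_t)$, $LC(\bw_\bp)$, $L\varepsilon$ and $\sigma_*^2$. The first and fourth bounds come from the estimate preceding~\eqref{eq:bias}, and the second and third from~\eqref{eq:coco}. Hence
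\[
\frac1N\sum_i\E\norm{\nabla h_{i,t}(\bv_t)}^2\le5\sigma_*^2+30L\varepsilon+5L\E C(\bv_t).
\]
Apply Lemma~\ref{lem:round} conditionally on the masks. Since $\E[cq_t\norm{\bw_t-\bv_t}^2]\le4\gamma\mu qW^2\le4\gamma\varepsilon$ and $\gamma L\le1$,
\[
a_{t+1}\le(1-c)a_t+5\gamma\E C(\bv_t)+\gamma(34\varepsilon+\Lambda'),\qquad
\Lambda':=L\gamma^2\Big(5\sigma_*^2+\frac{\delta^2}K\Big)+\frac{\gamma\delta^2}{NK}.
\]
Add five times the recursion in~\eqref{eq:b}, and use $cb_t\le4\gamma\varepsilon$. For $\Psi_t:=a_t+5b_t$ this gives
\[
\Psi_{t+1}\le(1-c)\Psi_t+\gamma(74\varepsilon+\Lambda').
\]
Finally, \eqref{eq:output} holds with $H_R,q_R,\bw_R$ in place of $F_\mask,q,\bw_{TR}$. With $\bu=\bw^*$ it yields
\[
\E F(\hat\bw)-F(\bw^*)\le L\Psi_R+\varepsilon/2\le L\exp(-\gamma\mu R)\norm{\bw_0-\bw^*}^2+2\kappa\Lambda'+149\kappa\varepsilon .
\]
Substitute $\gamma=\log(K^2R^2)/(\tilde\mu R)$ and use $\tilde\mu\le\mu$.
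\end{proof}

\section{Necessity of the Corrections}\label{app:examples}

In each example the masks are full, $R=1$, all clients have the same loss $f$, and $\bw^*=\bw_0=\mathbf 0$. We take any $\eta=\Theta(\log T/T)$ and let $T\to\infty$. Then~\eqref{eq:printed} reduces to
\begin{align}\label{eq:reduced}
O\pare{\frac{\log(K/\nu)}{T^2}+\frac{\delta^2\log T}{TN}}.
\end{align}

\noindent\textbf{The expectation over samples.}~Let $f(x)=x^2/2$, $\cW=[-1,1]$, $\mu=1$, $L=2$ and $N=K=1$. Let the gradient noise be $\pm1/\eta$ with probability $\eta^2/2$ each and $0$ otherwise, so $\delta=1$. With probability $\eta^2(1-\eta^2)^{T-1}\ge\eta^2/2$, only the last noise value is nonzero. In that event $|\hat w|=1/2$ and the gap is $1/8$. Yet~\eqref{eq:reduced} tends to zero for $\nu=\eta^2/4$.

\medskip
\noindent\textbf{The term $\norm{\nabla F(\bw^*)}^2$.}~Let $f(x,y)=x^2+xy+y^2+y$ and $\cW=[-1,1]\times\{0\}$, with $\mu=1$, $L=3$, $K=2$ and $\delta=0$. One round maps $(x,0)$ to $((1-4\eta+5\eta^2)x+\eta^2,\,0)$. Since $\eta T\to\infty$, the first coordinate after $T$ rounds is $x_T\sim\eta/4$. The output is $(x_T/3,0)$, so the gap is asymptotic to $\eta^2/144=\Theta(\log^2T/T^2)$. This exceeds~\eqref{eq:reduced} for fixed $\nu$.

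\medskip
\noindent\textbf{The term $\delta^2/K$.}~We use a piecewise quadratic of the kind studied in~\cite{woodworth,glasgow}. Let $f(x)=\frac12x^2+\frac12\max\{x,0\}^2$ and $\cW=[-1,1]$, with $\mu=1$, $L=2$, $K=2$ and uniform $\pm1$ noise. Here $\nabla F(\bw^*)=0$. From $x\in[-\eta,0]$, the mean of a local model after two steps is
\[
(1-\eta)\big(1-\tfrac32\eta\big)x-\tfrac12\eta^2 .
\]
The orbit of $0$ under this map decreases towards $-\eta/(5-3\eta)$, and $x_T\sim-\eta/5$. For fixed $T$, the server iterates converge in probability to this orbit as $N\to\infty$, since the mean map is continuous and each average has variance $O(1/N)$. The limiting gap is $x_T^2/8\sim\eta^2/200$. For fixed $\nu$ and large enough $N=N(T)$, this again exceeds~\eqref{eq:reduced}.

\end{document}
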